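# High Dimensional Private Stochastic Optimization Cannot Exploit Sparsity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

High dimensional Differentially Private Stochastic Convex Optimization (DP-SCO) seeks sample sizes that depend on the sparsity $s$ of the target and only logarithmically on the dimension $d$. Known efficient methods need a smooth or specially structured loss. We show that some such restriction is unavoidable, for computational reasons.

For general convex losses, even with heavy-tailed gradients, $\mathrm{poly}(s,\log d,1/\alpha)$ samples suffice for error $\alpha$ if either privacy or polynomial running time is dropped. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial time algorithm needs $d^{1/2-\gamma}$ samples in the $(\epsilon,\delta)$-DP model and $d^{1-\gamma}$ samples in the $\epsilon$-DP model. This holds for every $\gamma>0$, already for $s=1/\alpha=d^\gamma$. Both exponents are optimal, and are attained by algorithms that ignore sparsity.

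If Clique is not fixed-parameter tractable, the same exponents hold for constant error and $s=(\log d)^{\log\log d}$. In the gradient oracle model they hold unconditionally.

## 1 Introduction

Differential privacy (DP) [15] is the standard guarantee for learning from sensitive data, and stochastic convex optimization is one of its basic applications. In the Euclidean setting, optimal private rates are attained in polynomial time [7], also with heavy-tailed gradients [3, 23]. These rates are polynomial in $d$, so they say little when $d$ far exceeds the sample size $n$.

A line of work obtains errors logarithmic in $d$ from sparsity or $\ell_1$ constraints [2, 11, 22, 29]. Hu, Ni, Xiao and Wang [21] extended it to gradients with only coordinate-wise second moments. They obtained error $\tilde O((n\epsilon)^{-1/3})$ over the $\ell_1$ ball for smooth risks. Against $s$-sparse vectors they obtained $\tilde O(s^{3/2}/(n\epsilon))$, under restricted smoothness and strong convexity.

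However, non-private learning needs no smoothness. The usual justification for assuming it is the $\sqrt d$ lower bound of Asi et al. [2] for non-smooth losses. Their instances have dense minimizers, and their bound disappears for sparse targets, because a private algorithm can search over all supports. This leaves a basic question: *can a private algorithm exploit the sparsity of a general convex problem in polynomial time?*

We answer it negatively. Our contributions are as follows.

1. We prove that polynomial time private algorithms need $d^{1/2-\gamma}$ samples, or $d^{1-\gamma}$ under pure DP, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5). The hard instances have bounded gradients and a sparse minimizer of risk zero. The algorithm may output any vector and need only succeed with probability $2/3$.
2. The main tool is a reduction from satisfiability to polytopes. In one case the polytope contains a very sparse point. In the other, every point is far from all vectors of nearly linear sparsity (Theorems 3 and 4).
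3. We prove unconditionally that a private algorithm making $Q$ gradient queries needs $\tilde\Omega(\sqrt d/Q^{1/s})$ samples (Theorem 6).

For constant error and $s=(\log d)^{\log\log d}$, under the assumption on Clique, the sample complexities are:

| | Unlimited time | Polynomial time |
|---|---|---|
| No privacy | $d^{o(1)}$ | $d^{o(1)}$ |
| $(\epsilon,\delta)$-DP | $d^{o(1)}$ | $d^{1/2\pm o(1)}$ |
| $\epsilon$-DP | $d^{o(1)}$ | $d^{1\pm o(1)}$ |

All proofs are in the Appendix.

## 2 Related Work

Kifer, Smith and Thakurta [22] used the exponential mechanism over supports for private sparse regression. They also gave an efficient method for problems where a non-private algorithm reliably recovers the support. Other efficient methods use smoothness [2, 11, 21, 29] or generalized linear structure [5]. Recent work [26] gives an efficient pure DP estimator of sparse Gaussian means with privacy cost linear in the sparsity.

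Classical hardness results for private data release [16, 31] and private learning [10] use cryptographic assumptions. Georgiev and Hopkins [20] derived a polynomial gap for sparse mean estimation from a planted clique conjecture, and an NP-hardness result for learning parities with very high success probability. Chen et al. [12] gave low-degree evidence of gaps in Bayesian estimation. The gaps in [12, 20] concern very small failure probabilities. Menart and Nikolov [24] proved polynomial query lower bounds for private convex optimization.

To our knowledge, Theorem 5 is the first worst-case hardness result for a convex learning problem whose difficulty is caused by privacy alone.

Our tools have several sources. Sparse solutions of linear systems are classically hard to approximate within factors $2^{\log^{1-\gamma}d}$ [1, 19]. Dispersers and lossless condensers were used for polynomial inapproximability by Umans [32] and by Ta-Shma, Umans and Zuckerman [30]. Counting collisions in order of weight comes from sparse recovery [6]. Lemma 2 is a fingerprinting argument [9, 17, 27], with a prior like that of [25]. Hiding a random set from an oracle is familiar from submodular optimization [28].

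## 3 Preliminaries

**Notations.** Let $B_1$ be the unit $\ell_1$ ball and $\Delta_d$ the probability simplex. For $J\subseteq[d]$, write $w(J)=\sum_{j\in J}w_j$. Distance in the $\ell_1$ norm is $\mathrm{dist}_1$. The notation $\tilde O$ hides logarithmic factors.

A polytope is specified as a coordinate projection of a bounded set $\{x\ge0:Ax=b\}$. Linear programming computes the distance to it, a nearest point and a subgradient of the distance.

**Definition 1 (Differential Privacy [15]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$$
for all events $E$ and all datasets $D,D'$ differing in one record. It is $\epsilon$-DP if $\delta=0$.

Privacy is required on every input. Our lower bounds use $\epsilon=1$ and
$$\delta_0=\frac1{200\,n\log(100nd)},$$
so they also apply to all stronger guarantees.

**Lemma 1 (Exponential mechanism, see [18]).** Given a score of sensitivity $\Delta$ on a finite set $\mathcal N$, an $\epsilon$-DP algorithm selects an element whose score is within $2\Delta\log(|\mathcal N|/\zeta)/\epsilon$ of the best, with probability $1-\zeta$.

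**Definition 2 (Sparse DP-SCO).** The algorithm receives a loss $\ell(w,z)$, convex in $w\in\mathbb R^d$, and $n$ i.i.d. records. The risk is $L(w)=\mathbb E\,\ell(w,z)$. The error of an output $w$ is
$$L(w)-\min\{L(u):u\in B_1,\ \|u\|_0\le s\}.$$
As in [21], the output need not be sparse. An instance is *$s$-realizable* if $\ell\ge0$ and some $s$-sparse $w^*\in B_1$ has $L(w^*)=0$.

**Definition 3.** A point $w\in\Delta_d$ is *$(K,\beta)$-spread* if $w(J)\le1-\beta$ whenever $|J|\le K$.

## 4 Heavy-tailed Sparse Learning without Smoothness

We first record what is achievable, under the moment condition of [21] alone. These two bounds use standard techniques. Throughout this section, $\alpha,\epsilon,\delta,\zeta\in(0,1)$.

**Assumption 1.** For all $w\in B_1$ and $j\in[d]$, the subgradients satisfy $\mathbb E(\nabla_j\ell(w,z))^2\le1$.

**Theorem 1.** Under Assumption 1, an $\epsilon$-DP algorithm attains error $\alpha$ with probability $1-\zeta$ from
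$$n=O\Big(\frac{s\log(2d/\alpha)+\log(1/\zeta)}{\alpha^2\epsilon}\Big)$$
samples. It evaluates the losses at $(2d/\alpha)^{O(s)}$ points.

**Theorem 2.** Under Assumption 1, polynomial time algorithms with access to subgradients find $w$ with $L(w)\le\min_{B_1}L+\alpha$, with probability $1-\zeta$. They use

- $\tilde O(1/\alpha^4)$ samples without privacy,
- $\tilde O(\sqrt d/(\alpha^4\epsilon))$ samples under $(\epsilon,\delta)$-DP,
- $\tilde O(d/(\alpha^4\epsilon))$ samples under $\epsilon$-DP.

**Remark 1.** We have not optimized the powers of $\alpha$. For bounded gradients, sharper rates are in [2].

## 5 Sparse and Spread Points in Polytopes

A *CSP of size $k$* has $k\ge2$ variables over an alphabet $\Sigma$ of size $q\ge2$, and $k$ constraints, each on at most three variables.

**Theorem 3.** Given a CSP of size $k$ and a positive integer $K$, put
$$s_0=k\lceil15k^4\log_2q\rceil,\qquad d_0=30k^3qKs_0 .$$
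A randomized algorithm running in time $\mathrm{poly}(k,q,K)$ outputs a polytope $\mathcal P\subseteq\Delta_{d_0}$ such that:

1. If the CSP is satisfiable, $\mathcal P$ contains the uniform distribution on some $s_0$ coordinates.
2. Otherwise, with probability at least $1-2kq^{-2k}$, every point of $\mathcal P$ is $(K,\frac1{5k^2})$-spread.

Note that $s_0$ does not depend on $K$, and $d_0$ is linear in $K$.

The construction hashes the prefixes of an assignment under a few seeds. A point of $\mathcal P$ lists distributions of these hashes. For each constraint and each pair of seeds, the lists must come from a distribution on assignments satisfying that constraint.

If the lists are concentrated, hashing loses almost no information. We can then decode them, one variable at a time, into a single distribution on assignments that serves all the constraints at once.

The next theorem raises the spread mass to a constant, at a cost in sparsity.

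**Theorem 4.** Let $\mathcal P\subseteq\Delta_{d_0}$ be a polytope, let $\beta\in(0,1)$, and let $K$ be a positive multiple of $4$. Put $M=\lceil48K/\beta\rceil$ and $R=\lceil3/\beta\rceil$. Let the integer $N$ satisfy $N\ge(24/\beta)\log_2(NMd_0)$.

In time polynomial in $N,M,R$ and the description of $\mathcal P$, a randomized algorithm outputs a polytope $\mathcal P^+\subseteq\Delta_{NM}$ such that:

1. If $\mathcal P$ has an $s_0$-sparse point, then $\mathcal P^+$ has an $(s_0N)^R$-sparse point with entries at most $1/N$.
2. If every point of $\mathcal P$ is $(K,\beta)$-spread, then with probability at least $1-1/K$ every point of $\mathcal P^+$ is $(K/4,1/2)$-spread.

## 6 Lower Bounds for Efficient DP-SCO

### 6.1 Polynomial Time Algorithms

For a nonempty polytope $\mathcal W\subseteq\Delta_d$ and a record $z\in\{0,1\}^d$, define
$$\ell_{\mathcal W}(w,z)=\tfrac12\big(\langle z,w\rangle+\mathrm{dist}_1(w,\mathcal W)\big).\tag{1}$$
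This loss is convex, nonnegative and computable in polynomial time. Its subgradients lie in $[-1,1]^d$, so Theorems 1 and 2 apply.

**Theorem 5 (Main theorem).** Let $\lambda$ and $\alpha$ be the functions of $d$ given in (a) or (b). Suppose a polynomial time algorithm, given $\mathcal W$ and $n$ records, is either

- $(1,\delta_0)$-DP with $n=\lfloor\sqrt d/\lambda\rfloor$, or
- $1$-DP with $n=\lfloor d/\lambda\rfloor$.

Suppose that for all large $d$ it has error at most $\alpha$, with probability at least $2/3$, on every $\lambda$-realizable instance of (1).

**(a)** If $\lambda=d^\gamma$ and $\alpha=d^{-\gamma}$ for a constant $\gamma\in(0,1/2)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

**(b)** If $\lambda=(\log d)^{\log\log d}$ and $\alpha=10^{-3}$, then a randomized algorithm decides whether a $q$-vertex graph has an $m$-clique in time $f(m)q^{O(1)}$, for a computable $f$.

The conclusion of (b) contradicts the randomized Exponential Time Hypothesis [13].

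The link with privacy is that a spread point of small risk reveals too much about the records. To state this, set $T=2\log(100nd)$ and draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[-T,T]$. Put
$$p_j=\frac1{1+e^{-\theta_j}},\qquad \bar p_j=p_j\,\mathbf 1\{\theta_j>-T/2\}.\tag{2}$$

**Lemma 2.** Let $1\le K\le d$ and $\beta\in(0,1)$. An algorithm receives $n$ records with independent coordinates $z_{ij}\sim\mathrm{Bernoulli}(\bar p_j)$. Suppose that with probability at least $0.62$, over $\theta$, the data and its coins, its output $w$ is $(K,\beta)$-spread and satisfies $\langle\bar p,w\rangle\le\beta/50$.

1. If it is $(1,\delta_0)$-DP, then $n\ge\sqrt{\beta K}/(8T)$.
2. If it is $1$-DP, then $n\ge0.4\beta K-1/2$.

A private learner therefore distinguishes the two kinds of polytopes in Section 5.

**Algorithm 1: Testing a polytope with a private learner**

*Input:* a polytope $\mathcal Q$ in a simplex, parameters $r$ and $\beta$, and a learner $\mathcal A$.

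1. If $\mathcal Q$ is empty, reject.
2. Make $r$ copies of each coordinate. Let $\mathcal W\subseteq\Delta_d$ consist of the points whose sums over copies form a point of $\mathcal Q$.
3. Draw $\bar p$ by (2), and draw $n$ records as in Lemma 2.
4. Run $\mathcal A$ with loss $\ell_{\mathcal W}$ to get $w$. Compute an $\ell_1$-nearest point $\bar w\in\mathcal W$.
5. Accept if $\langle\bar p,\bar w\rangle\le\beta/100$.

**Corollary 1.** Theorem 5 also holds for an efficiently computable family of losses that satisfy Assumption 1 and are $\frac12$-strongly convex and $\lambda d$-smooth. Here error $\alpha$ is required against $\lambda$-sparse vectors, without the realizability promise.

**Remark 2.** Thus strong convexity cannot replace smoothness in efficient sparse learning. Moreover, the sample size of the $\epsilon$-DP Frank-Wolfe method of [21, Theorem 2] is linear in the smoothness constant. By Corollary 1, this dependence is optimal in polynomial time up to factors $\lambda^{O(1)}$. By Theorem 1, it is statistically unnecessary.

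**Remark 3.** The proof also shows hardness for the linear loss $\langle z,w\rangle$ on the domain $\mathcal W$. This is linear programming with public constraints and a private objective.

### 6.2 Algorithms with a Gradient Oracle

Now let $\ell(w,z)=\frac14(\langle z,w\rangle+\rho(w))$, where $z\in\{0,1\}^d$ and $\rho$ is convex and $3$-Lipschitz in $\ell_1$. The algorithm sees all the records and has unlimited time. It accesses $\rho$ through an oracle that returns a value and a subgradient.

**Theorem 6.** Let $d$ be large and $n,s,Q\ge1$. Suppose an algorithm makes at most $Q$ queries and has error at most $10^{-3}$, with probability at least $2/3$, on every $s$-realizable instance.

1. If it is $(1,\delta_0)$-DP for every oracle, then $n\log(nd)=\Omega(\sqrt d/Q^{1/s})$.
2. If it is $1$-DP for every oracle, then $n=\Omega(d/Q^{2/s})$.

**Remark 4.** For $s=\lceil\log d\rceil$, polynomially many queries force $\tilde\Omega(\sqrt d)$ samples, while Theorem 1 needs $O(\log^2d)$. For any $s$, using at most $d^{0.49}$ samples forces $d^{\Omega(s)}$ queries. The exhaustive search of Theorem 1 is therefore essentially necessary.

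## 7 Conclusion

We determined the exponent of the dimension in the sample complexity of efficient private sparse convex learning. Under worst-case complexity assumptions it is $1/2$ for approximate DP and $1$ for pure DP. It is $0$ when either privacy or efficiency is dropped.

Some questions remain. First, under NP-hardness alone our error is inverse polynomial, and constant error uses the assumption on Clique. Second, our polytopes are built for the reduction and are described with auxiliary variables. The results do not apply to the LASSO or to generalized linear models, where efficient algorithms exist. It would be useful to characterize the non-smooth losses for which sparsity can be exploited privately and efficiently.

## Appendix A: Omitted Proofs

### Proof of Theorem 1

Let $\mathcal N$ be the set of $s$-sparse points of $B_1$ whose entries are multiples of $\alpha/(4s)$. Then $|\mathcal N|\le(9ds/\alpha)^s$. The risk is $1$-Lipschitz in $\ell_1$ on $B_1$, so rounding toward zero shows that some point of $\mathcal N$ has error at most $\alpha/4$.

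By convexity, $X_w=\ell(w,z)-\ell(0,z)$ lies between $\langle\nabla\ell(0,z),w\rangle$ and $\langle\nabla\ell(w,z),w\rangle$. Minkowski's inequality gives $\mathbb EX_w^2\le2$.

Clip $X_w$ to $[-B,B]$ with $B=16/\alpha$. This changes its mean by at most $\alpha/8$. By Bernstein's inequality [8] and a union bound, with probability $1-\zeta/2$ every clipped sample mean is within $\alpha/4$ of $L(w)-L(0)$.

These means have sensitivity $2B/n$. With probability $1-\zeta/2$, Lemma 1 selects one within $\alpha/4$ of the smallest. The total error is at most $\alpha$. ∎

### Proof of Theorem 2

Run multiplicative weights on the $2d$ vertices of $B_1$ for $O(\log(2d)/\alpha^2)$ steps, with a fresh batch of $m$ records in each step. At the current point $w_t$, clip each gradient coordinate at a level $B=O(1/\alpha)$ and average.

For $\epsilon$-DP, add Laplace noise of scale $2Bd/(m\epsilon)$ to each coordinate. For $(\epsilon,\delta)$-DP, add Gaussian noise of standard deviation $O(B\sqrt{d\log(2/\delta)}/(m\epsilon))$. Each record is used once, so the run is private [18].

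The clipping bias is at most $1/B$, and the sampling error is $\tilde O(m^{-1/2}+B/m)$. Take $m$ to be $\tilde O(1/\alpha^2)$, $\tilde O(\sqrt d/(\alpha^2\epsilon))$ or $\tilde O(d/(\alpha^2\epsilon))$ in the three cases. With probability $1-\zeta$, every estimate $\hat g_t$ is then within $\alpha/4$ in $\ell_\infty$ of a subgradient of $L$ at $w_t$.

The regret bound [4] makes the average of $\langle\hat g_t,w_t-u\rangle$ at most $\alpha/2$ for every $u\in B_1$. By convexity, the average iterate has risk at most $L(u)+\alpha$. ∎

### Proof of Theorem 3

We first need a standard property of random maps. Below, $\mathbb E_y$ averages over $y\in[N]$.

**Lemma 3.** Let $f_1,\dots,f_N:\Omega\to\Omega'$ be fixed maps between finite sets, and let $B\ge\max\{|\Omega|,2\}$. Let $\phi_1,\dots,\phi_N:\Omega'\to[M]$ be independent uniformly random maps, where $\eta N\ge3\log_2B$ and $M\ge6K/\eta$. With probability at least $1-2/B^2$, every $A\subseteq\Omega$ with $|A|\le K$ satisfies
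$$\mathbb E_y|\phi_y(f_y(A))|\ge\mathbb E_y|f_y(A)|-\eta|A|.$$

*Proof.* Fix $A$ of size $a\ge1$. For each $y$, reveal the values of $\phi_y$ on $f_y(A)$ one at a time. There are at most $Na$ steps. Each repeats an earlier value of the same map with conditional probability at most $K/M$.

Failure needs at least $t=\lceil\eta Na\rceil$ repeats. This has probability at most
$$\binom{Na}t(K/M)^t\le\Big(\frac{eK}{\eta M}\Big)^t\le B^{-3a}.$$
A union bound over $A$ gives $\sum_{a\ge1}B^{-2a}\le2/B^2$. ∎

**Hashing.** Put $\beta=1/(5k^2)$, $N=\lceil15k^4\log_2q\rceil$ and $M=30k^3K$. Draw independent random maps $\phi_{y,i}:[M]\times\Sigma\to[M]$ for $y\in[N]$ and $i\in[k]$. Define
$$h_y(\varnothing)=1,\qquad h_y(\xi b)=\phi_{y,i}(h_y(\xi),b)\quad\text{for }\xi\in\Sigma^{i-1},\ b\in\Sigma .$$

At layer $i$, condition on the earlier layers and apply Lemma 3 with $f_y(\xi b)=(h_y(\xi),b)$, $B=q^k$ and $\eta=\beta/k$. For $A\subseteq\Sigma^i$ we have $|f_y(A)|=\sum_b|h_y(A_b)|$, where $A_b=\{\xi:\xi b\in A\}$. Induction on $i$ then gives $\mathbb E_y|h_y(A)|\ge(1-i\beta/k)|A|$ when $|A|\le K$. So with probability at least $1-2kq^{-2k}$,
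$$\mathbb E_y|h_y(A)|\ge(1-\beta)|A|\qquad\text{for all }i\le k,\ A\subseteq\Sigma^i,\ |A|\le K.\tag{3}$$

**The polytope.** A point of $\mathcal P$ has coordinates $u_{y,i}(h,b)/(Nk)$, where each $u_{y,i}$ is a distribution on $[M]\times\Sigma$. There are $NkMq=d_0$ coordinates.

For every constraint $C$ and every $(y,y')\in[N]^2$, we require a distribution $\pi_{C,y,y'}$ on assignments $x\in\Sigma^k$ satisfying $C$, under which
$$(h_y(x_{<i}),x_i)\sim u_{y,i}\quad\text{and}\quad(h_{y'}(x_{<i}),x_i)\sim u_{y',i}\qquad\text{for all }i.\tag{4}$$

This has a short description by flows, as is usual for dynamic programs [14]. Build a layered graph with vertices $(i,h,h',\sigma)$, where $\sigma$ records the values of the variables of $C$ among the first $i$. For each $b\in\Sigma$, an edge labelled $b$ moves to the next layer and updates both hashes and $\sigma$. Delete the last-layer vertices that violate $C$.

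Paths from $(0,1,1,\varnothing)$ to the last layer correspond to assignments satisfying $C$. Unit flows are exactly mixtures of these paths, and (4) is a system of linear equations in the flow and $u$. The total size is $\mathrm{poly}(k,q,K)$.

**Satisfiable case.** Let every $\pi_{C,y,y'}$ be the point mass at one satisfying assignment. Each $u_{y,i}$ is then a point mass, so the resulting point is uniform on $Nk=s_0$ coordinates.

**Unsatisfiable case.** Assume (3), and suppose a point of $\mathcal P$ puts mass more than $1-\beta$ on a set $J$ of at most $K$ coordinates. We construct a satisfying assignment. Let
$$t_i=\mathbb E_y\,u_{y,i}\{(h,b):(y,i,h,b)\notin J\},\qquad\text{so that}\quad\sum_it_i<k\beta.$$

We define decoders $\mathrm{dec}_{y,i}:[M]\to\Sigma^i$ inductively, with $\mathrm{dec}_{y,0}$ returning the empty string. Given the decoders of layer $i-1$:

- Let $\nu_{y,i}$ be the law of the string $\mathrm{dec}_{y,i-1}(h)\,b$ when $(h,b)\sim u_{y,i}$.
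- Let $\mu_i=\mathbb E_y\nu_{y,i}$, and list $\Sigma^i$ as $\xi_1,\xi_2,\dots$ in non-increasing order of $\mu_i$.
- Let $\mathrm{dec}_{y,i}(h)$ be the first $\xi_j$ with $h_y(\xi_j)=h$, or any string if there is none.

None of these objects depends on a constraint $C$.

Let $c_j$ be the fraction of seeds $y$ with $\mathrm{dec}_{y,i}(h_y(\xi_j))\ne\xi_j$. These are the seeds under which $\xi_j$ collides with an earlier string. For $a\le\min\{K,q^i\}$, (3) gives
$$\sum_{j\le a}c_j=a-\mathbb E_y|h_y(\{\xi_1,\dots,\xi_a\})|\le\beta a.$$
The weights $\mu_i(\xi_j)$ are non-increasing, so summation by parts gives $\sum_{j\le K}\mu_i(\xi_j)c_j\le\beta$.

The coordinates of $J$ in layer $i$ decode to at most $K$ strings, which carry $\mu_i$-mass at least $1-t_i$. Hence $\sum_{j>K}\mu_i(\xi_j)\le t_i$, and
$$\sum_j\mu_i(\xi_j)c_j\le\beta+t_i.\tag{5}$$

Now fix $C$. Draw $y,y'$ independently and uniformly, and then $x\sim\pi_{C,y,y'}$. Let $G_i$ be the event that
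$$\mathrm{dec}_{y,l}(h_y(x_{\le l}))=\mathrm{dec}_{y',l}(h_{y'}(x_{\le l}))=x_{\le l}\qquad\text{for all }l\le i.$$
The event $G_0$ is certain. On $G_{i-1}$ we have $x_{\le i}=\mathrm{dec}_{y',i-1}(h_{y'}(x_{<i}))\,x_i$. By (4),
$$\Pr(G_{i-1},\,x_{\le i}=\xi\mid y,y')\le\nu_{y',i}(\xi).\tag{6}$$

The right side of (6) depends on $y'$ and not on $y$. Whether $\mathrm{dec}_{y,i}$ errs on $\xi$ depends on $y$ and not on $y'$. By independence and (5),
$$\Pr\big(G_{i-1},\ \mathrm{dec}_{y,i}(h_y(x_{\le i}))\ne x_{\le i}\big)\le\sum_j\mu_i(\xi_j)c_j\le\beta+t_i.$$
The same holds with the seeds exchanged. Summing over the layers,
$$\Pr(G_k)\ge1-2\sum_i(\beta+t_i)>1-4k\beta>1-1/k.$$

The assignment $x$ always satisfies $C$. Average (6) for $i=k$ over the seeds and sum over the assignments satisfying $C$. This gives $\mu_k\{\xi:\xi\text{ satisfies }C\}>1-1/k$.

The distribution $\mu_k$ is the same for all $k$ constraints. By a union bound, some assignment satisfies them all. ∎

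### Proof of Theorem 4

Let $Z=[N]\times[M]$ and $\Omega=Z\times[d_0]$. Draw independent random maps $\psi_y:\Omega\to[M]$ for $y\in[N]$. Let $\Psi$ be the linear map sending the point mass at $\omega$ to the uniform distribution on $\{(y,\psi_y(\omega)):y\in[N]\}$.

Fix a point mass $g_0$ on $Z$. Let $\mathcal P^+$ consist of all $g_R$ obtainable from the recursion
$$g_{j+1}=\Psi F_j,\qquad F_j(z,\cdot)\in g_j(z)\,\mathcal P\quad\text{for each }z\in Z.$$
These conditions are linear, since $g_j(z)\mathcal P$ is described by multiplying the right side of the system for $\mathcal P$ by $g_j(z)$.

For part 1, use the same sparse point of $\mathcal P$ throughout. Each round multiplies the support size by at most $s_0N$. The entries of $g_R$ are at most $1/N$ because the seed is uniform.

For part 2, apply Lemma 3 with each $f_y$ the identity and $\eta=\beta/8$. With probability at least $1-1/K$, every $A\subseteq\Omega$ with $|A|\le K$ satisfies
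$$|\Gamma(A)|\ge(1-\beta/8)N|A|,\qquad\text{where }\Gamma(A)=\{(y,\psi_y(\omega)):y\in[N],\ \omega\in A\}.$$

We show inductively that $g_j$ dominates a nonnegative vector $g_j'$ with entries at most $1/K$ and large mass $m_j$. Start with $g_0'=0$.

Write $F_j(z,\cdot)=g_j(z)u_z$ with $u_z\in\mathcal P$. Deleting the $K$ largest entries of $u_z$ leaves a vector $u_z'$ with entries at most $1/K$ and mass at least $\beta$. So $F_j$ dominates
$$F'(z,\cdot)=g_j'(z)u_z+(g_j(z)-g_j'(z))u_z',$$
which has entries at most $2/K$ and mass at least $m_j+\beta(1-m_j)$.

The polytope $\{x\in[0,1]^\Omega:\sum_\omega x_\omega\le K\}$ has integral vertices. Hence $F'$ is a convex combination of vectors $\frac2K\mathbf 1_A$ with $|A|\le K$. Let $g_{j+1}'$ be the same combination of the vectors $\frac2{KN}\mathbf 1_{\Gamma(A)}$.

Since $\Psi\mathbf 1_A\ge\frac1N\mathbf 1_{\Gamma(A)}$, we have $g_{j+1}'\le g_{j+1}$. Its entries are at most $1/K$, and
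$$1-m_{j+1}\le(1-\beta)(1-m_j)+\beta/8.$$
Therefore $1-m_R\le e^{-3}+1/8\le1/4$. Any $K/4$ coordinates carry at most $1/4+1/4$ of the mass of $g_R$. ∎

### Proof of Lemma 2

If $w$ is spread, delete its $K$ largest entries and normalize to get $v\in\Delta_d$. Otherwise let $v$ be uniform. This is post-processing, and always $\|v\|_2^2\le\|v\|_\infty\le1/(\beta K)$.

Let $H=\{j:\theta_j>0\}$. Since $\bar p_j\ge1/2$ on $H$, the success event implies $v(H)\le0.04$.

**Pure DP.** On a fixed dataset, $v$ is independent of $\theta$. Hoeffding's inequality then gives $\Pr(v(H)\le0.04)\le e^{-0.4\beta K}$. Changing all $n$ records multiplies probabilities by at most $e^n$. Hence $0.62\le e^{n-0.4\beta K}$, which gives the claim.

**Approximate DP.** Generate the records from $p$ in place of $\bar p$. This changes probabilities by at most $nde^{-T/2}=0.01$. So
$$\mathbb E[1-2v(H)]\ge0.61\cdot0.92-0.39>0.17.\tag{7}$$

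Let $c(t)=T-|t|$ and $S_i=\sum_jv_jc(\theta_j)(p_j-z_{ij})$. For $g_j(t)=\mathbb E[v_j\mid\theta_j=t]$, differentiating the Bernoulli likelihood gives
$$g_j'(t)=\mathbb E\Big[v_j\sum_i(z_{ij}-p_j)\,\Big|\,\theta_j=t\Big].$$
Since $c(\pm T)=0$, integration by parts yields
$$\sum_i\mathbb ES_i=-\frac1{2T}\sum_j\int_{-T}^Tc\,g_j'=\frac1{2T}\sum_j\int_{-T}^Tc'g_j=\mathbb E[1-2v(H)].\tag{8}$$

Define $S_i'$ by the formula for $S_i$, but with $v$ computed after replacing $z_i$ by a fresh record. Given $\theta$, that output is independent of $z_i$. So $\mathbb ES_i'=0$ and $\mathbb E(S_i')^2\le T^2/(\beta K)$.

Both variables lie in $[-T,T]$. Privacy gives
$$\Pr(S_i>t)\le e\Pr(S_i'>t)+\delta_0,\qquad\Pr(S_i<-t)\ge e^{-1}\Pr(S_i'<-t)-\delta_0.$$
Integrating over $t\in[0,T]$,
$$\mathbb ES_i\le\sinh(1)\,\mathbb E|S_i'|+2\delta_0T\le\frac{1.2\,T}{\sqrt{\beta K}}+\frac{0.02}n.$$
With (7) and (8), this gives $n\ge\sqrt{\beta K}/(8T)$. ∎

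### Proof of Theorem 5

In both cases we run Algorithm 1 with $r=\lceil\log^2K\rceil$. By padding, we may assume that $k$ exceeds any given constant.

**Parameters for (a).** Write a 3SAT formula as a CSP of size $k$ with $q=2$. Take $K=k^{\lceil12/\gamma\rceil}$, and let $\mathcal Q$ be the polytope of Theorem 3. Set $K'=K$ and $\beta=1/(5k^2)$.

Then $d=900k^8Kr$ and $\lambda\ge k^{12}$. The sparse point has $15k^5\le\lambda$ nonzero entries. Also $\beta K'\ge d/k^{11}$ and $\alpha=o(\beta)$.

**Parameters for (b).** Write the $m$-Clique problem as a CSP of size $k=O(m^2)$ whose alphabet is the set of $q$ vertices. If $\log\log q<k^4$, exhaustive search takes time bounded by a function of $m$.

Otherwise take $K=4q$ and apply Theorem 3. Then apply Theorem 4, with spread mass $1/(5k^2)$ and $N=\lceil\log^2K\rceil$, to get $\mathcal Q$. The condition on $N$ holds because its right side is $O(k^2\log K)$. Set $K'=K/4$ and $\beta=1/2$.

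Here $K\le d\le K\log^5K$, so $\beta K'\ge d/(8\log^5d)$. The sparse point has at most
$$(s_0N)^{15k^2}\le(\log K)^{60k^2}\le\lambda$$
nonzero entries. The construction takes time $q^{O(1)}$, with an absolute exponent.

In both cases $2\alpha\le\beta/200$ and $T=O(\log d)$. Moreover,
$$\frac{\sqrt d}\lambda<\frac{\sqrt{\beta K'}}{8T},\qquad\frac d\lambda<0.4\beta K'-\frac12.\tag{9}$$

**Satisfiable inputs.** Each $\bar p_j$ is zero with probability $1/4$, independently. With probability at least $1-d(3/4)^r=1-o(1)$, every coordinate of $\mathcal Q$ has a copy with $\bar p_j=0$.

Placing the sparse point on those copies gives $w^*\in\mathcal W$ with $L(w^*)=0$. The instance is then $\lambda$-realizable. With probability at least $2/3$, the learner's output satisfies
$$\langle\bar p,\bar w\rangle\le\langle\bar p,w\rangle+\mathrm{dist}_1(w,\mathcal W)=2L(w)\le\beta/200.$$
So Algorithm 1 accepts with probability at least $2/3-o(1)$.

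**Unsatisfiable inputs.** With probability $1-o(1)$, every point of $\mathcal Q$ is $(K',\beta)$-spread. The same then holds for $\mathcal W$, because $K'$ copies come from at most $K'$ original coordinates.

Fix such a $\mathcal W$. The map from the records to $\bar w$ is private. By Lemma 2 and (9), the event $\langle\bar p,\bar w\rangle\le\beta/50$ has probability less than $0.62$. So Algorithm 1 accepts with probability at most $0.62+o(1)$.

The acceptance probabilities differ by a constant, and repetition decides the input. Finite precision suffices: we sample the records within total variation $o(1)$ and compute the final inner product within $\beta/1000$. ∎

### Proof of Corollary 1

Let $t=1/(\lambda d)$. Let $H_t$ be the Huber function, equal to $a^2/(2t)$ for $|a|\le t$ and to $|a|-t/2$ otherwise. Define
$$\varphi(w)=\min_{u\in\mathcal W}\sum_jH_t(w_j-u_j).$$
This function is convex, $(1/t)$-smooth and $1$-Lipschitz in $\ell_1$, and convex quadratic programming computes it. It satisfies
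$$\mathrm{dist}_1(w,\mathcal W)-\tfrac1{2\lambda}\le\varphi(w)\le\mathrm{dist}_1(w,\mathcal W).$$

Use the loss $\frac14(\langle z,w\rangle+\varphi(w)+\|w\|_2^2)$, which has the stated properties. The sparse point $w^*$ has entries at most $1/s_0$ in (a) and at most $1/N$ in (b). Its risk is therefore $\|w^*\|_2^2/4=o(\beta)$.

An output of error at most $\alpha$ gives $\langle\bar p,\bar w\rangle\le4\alpha+o(\beta)\le0.009\beta$, so Algorithm 1 accepts. The unsatisfiable case is unchanged. ∎

### Proof of Theorem 6

Let
$$K=\Big\lfloor\frac d{20\,(100(Q+1))^{2/s}}\Big\rfloor.$$
If $K=0$, the claims follow from $n\ge1$. Otherwise, for a family $\mathcal F$ of $K$-subsets of $[d]$, define
$$r_{\mathcal F}(w)=\max\Big\{0,\ \max_{J\in\mathcal F}w(J)-\tfrac12\Big\},\qquad\rho_{\mathcal F}=r_{\mathcal F}+2\,\mathrm{dist}_1(\cdot,\Delta_d).$$

Let $\mathcal F_0$ contain all $K$-subsets. Its oracle answers a query $w$ using the set $J(w)$ of the $K$ largest coordinates, with fixed tie-breaking.

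Draw $\bar p$ and the records as in Lemma 2. With probability at least $0.99$, the set $Z=\{j:\bar p_j=0\}$ has at least $d/5$ elements. On this event, let $w^*$ be the empirical distribution of $s$ independent uniform draws from $Z$. Put
$$\mathcal F_*=\{J\in\mathcal F_0:w^*(J)\le1/2\}.$$
The instance with $\rho_{\mathcal F_*}$ is $s$-realizable, since its loss is nonnegative and $L(w^*)=0$. Whenever $J(w)\in\mathcal F_*$, the answer of the $\mathcal F_0$ oracle is also valid for $\mathcal F_*$, and we let the two oracles agree.

Run the algorithm with $\mathcal F_0$. Let $\bar w$ be an $\ell_1$-nearest point of $\Delta_d$ to its output $w$, and count $\bar w$ as one more query. Given $\bar p$, this run is independent of $w^*$. So the probability that one of its sets $J(\cdot)$ lies outside $\mathcal F_*$ is at most
$$(Q+1)\,2^s(5K/d)^{s/2}\le0.01.$$

Thus, with probability at least $2/3-0.02>0.62$, the runs under the two oracles coincide and the output is accurate for $\mathcal F_*$. In that case
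$$\langle\bar p,\bar w\rangle+r_{\mathcal F_0}(\bar w)=\langle\bar p,\bar w\rangle+r_{\mathcal F_*}(\bar w)\le4L(w)\le0.004.$$
So $\bar w$ is $(K,1/4)$-spread and $\langle\bar p,\bar w\rangle\le1/200$.

The run with the fixed oracle $\mathcal F_0$ is private. Lemma 2 gives $n\ge\sqrt K/(16T)$ under approximate DP, and $n\ge K/10-1/2$ under pure DP. Together with $n\ge1$, these are the stated bounds. ∎
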